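# ProbeDel: Near-Complete Edit Distance Certification for Variable-Rate Deletion Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study edit distance certificates for sequence classifiers smoothed by deletion at a length-dependent rate. Existing certificates, including AdaptDel, fail once an adversarial token is more likely than not to survive deletion, however robust the classifier is. We remove this ceiling without changing the classifier. Our hierarchy of certificates starts at the AdaptDel bound or above and converges to the true worst-case margin, up to an arbitrarily small estimation error. At fixed accuracy, and when a bounded number of edits survive in expectation, order $d$ needs about $(kV)^d$ queries for the standard deletion rules. Here $k$ is the expected retained length and $V$ is the vocabulary size. We show that this trade-off between queries and tightness is optimal at every order, up to polylogarithmic factors. The running time is quasi-polynomial, which is necessary for near-complete certification under the randomized Exponential Time Hypothesis.

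## 1 Introduction

A few token edits can change the prediction of a sequence classifier. Randomized smoothing [1, 2] gives provable protection while treating the model as a black box. For edit distance, the leading mechanism deletes tokens at random [3, 4]. Huang, Marchant, Ohrimenko and Rubinstein [5] let the deletion rate depend on the input length. Their main theorem [5, Theorem 4] states that a knapsack computation on two class probabilities gives a sound radius.

Soundness does not say how much robustness goes uncertified. These certificates concede every outcome in which an inserted or substituted token survives. At deletion rate $0.9$ they therefore cannot certify a Levenshtein radius above $6$, even for a constant classifier. The ceiling binds in practice: at this rate, the median radius reported in [4, Table 3] is exactly $6$ on two datasets. Evaluating the smoothed classifier at every neighbor avoids the ceiling, but its cost is exponential in the radius.

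In this paper, we strengthen the theorem of [5] from soundness to soundness and near-completeness, and we determine the cost of doing so. Our method, ProbeDel, queries the base classifier on random subsequences with up to $d$ tokens inserted. We make three contributions.

- We define an order-$d$ margin. Order $0$ dominates the bound of [5], and order $d$ misses the true margin by at most twice a binomial tail. At deletion rate $0.9$, orders $0,1,2$ have ceilings $6,16,26$. A polynomial-time closed form has the same ceilings.
- We estimate the order-$d$ margin for every base classifier, set of edit operations and positive length-dependent deletion rate (Theorem 3). A moderate order certifies every radius at which the true margin is not close to zero (Corollary 4).
- We prove nearly matching lower bounds on queries (Theorem 5) and, conditionally, on time (Theorem 6).

## 2 Preliminaries

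**Task.** Sequences have tokens in a vocabulary $\Omega$ of size $V\ge2$. The base classifier $f_b:\Omega^*\to\mathcal Y$, with $|\mathcal Y|\ge2$, is accessed through queries. The smoothing mechanism deletes each token of $\bar x$ independently with probability $\psi(|\bar x|)\in(0,1]$. Let $p_y(\bar x)$ be the probability that $f_b$ labels the result $y$. The smoothed classifier is $f(\bar x)=\arg\max_y p_y(\bar x)$.

**Edit Distance Robustness.** Fix an input $x$ of length $n\ge1$, a candidate class $y_1$, and allowed operations $\mathsf o\subseteq\{\mathsf{del},\mathsf{ins},\mathsf{sub}\}$. Let $B_r$ be the set of sequences reachable from $x$ by at most $r$ allowed edits. The *true margin* is
$$\Gamma(r)=\min_{\bar x\in B_r}\ \min_{y\ne y_1}\ \big(p_{y_1}(\bar x)-p_y(\bar x)\big).$$
If $\Gamma(r)>0$, then $f$ equals $y_1$ throughout $B_r$. If $\Gamma(r)<0$, it does not.

**Parameters.** Let $R\ge1$ be the largest radius of interest. With $\bar n$ ranging over the lengths that occur in $B_R$, put
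$$N=(n+R)V|\mathcal Y|,\qquad k=n\max_{\bar n}\big(1-\psi(\bar n)\big).$$
Let $\lambda>0$ be any number with $\psi(\bar n)^R\ge e^{-\lambda}$ for all these lengths. Then $R(1-\psi(\bar n))\le\lambda$, so $\lambda$ bounds the expected number of surviving adversarial tokens. For a fixed rate, every Levenshtein radius certified by [3–5] allows $\lambda=\ln2$.

## 3 Higher-Order Deletion Certification

Section 3.1 defines our hierarchy of margins and compares it with [5]. Section 3.2 gives a closed-form relaxation. Section 3.3 presents the certification algorithm and the main theorem. Full proofs are in Appendix A.

### 3.1 Order-$d$ Margins

An *elementary edit* deletes a position of $x$, substitutes a token at a position, or inserts a token into one of the $n+1$ gaps. Each insertion carries a rank in $\{1,\dots,R\}$. Insertions in the same gap are ordered by rank and then by token. Deletions and substitutions *touch* their position. Inserted and substituted tokens are called *new*.

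A *script* is a finite multiset of elementary edits that touches no position twice. Its *type* $t=(a,b,c)$ counts its deletions, insertions and substitutions. Let $\mathcal T_r$ be the set of types that use only allowed operations and satisfy $a+b+c\le r$ and $a+c\le n$. Scripts with types in $\mathcal T_r$ produce exactly the sequences in $B_r$. A script of type $t$ is smoothed at retention rate $q_t=1-\psi(n-a+b)$.

For $y\ne y_1$, let $g_y(z)=\mathbf 1[f_b(z)=y_1]-\mathbf 1[f_b(z)=y]$. Apply a script $A$ and retain each token independently with probability $q$, obtaining $z$. Set $G=g_y(z)$ if at most $d$ new tokens survive, and $G=-1$ otherwise. Define
$$F_{y,q}(A)=\mathbb E\,G,\qquad F^*_{y,q}(t)=\min_{A\text{ of type }t}F_{y,q}(A).$$
The *order-$d$ margin* and the corresponding tail are
$$\Gamma_d(r)=\min_{y\ne y_1,\ t\in\mathcal T_r}F^*_{y,q_t}(t),\qquad \tau_d(r)=\max_{t\in\mathcal T_r}\Pr[\mathrm{Bin}(b+c,q_t)>d].$$

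The certificate of [5] starts from bounds $\mu_1\le p_{y_1}(x)$ and $\mu_2\ge\max_{y\ne y_1}p_y(x)$. For each type it computes $\mathrm{lb}-\mathrm{ub}$ from [5, Lemmas 3 and 6], with common subsequence length $n-a-c$. Let $\Gamma_{\rm AD}(r)$ be the minimum of this difference over $\mathcal T_r$. Radius $r$ is certified when $\Gamma_{\rm AD}(r)>0$.

**Lemma 1.** *For all $r\le R$ and $d\ge0$,*
$$\Gamma_{\rm AD}(r)\le\Gamma_0(r)\le\Gamma_1(r)\le\dots\le\Gamma(r)$$
*and*
$$\Gamma(r)-2\tau_d(r)\le\Gamma_d(r)\le1-2\tau_d(r).$$

Thus order $d$ can certify $r$ only when $\tau_d(r)<1/2$, and for the constant classifier $y_1$ this condition gives $\Gamma_d(r)>0$. For $\psi\equiv0.9$ and Levenshtein distance, the largest such radii for $d=0,1,2$ are $6,16,26$.

### 3.2 A Closed-Form Certificate

For a script $T$ of $j$ insertions, let $Z_T$ keep all the inserted tokens and keep each original token with probability $q$. Let $\beta_j(q)$ be the maximum of $\mathbb E[1-g_y(Z_T)]$ over such $T$ and over $y\ne y_1$.

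**Proposition 2.** *For every $t=(a,b,c)\in\mathcal T_R$, with $q=q_t$,*
$$F^*_{y,q}(t)\ge1-2\Pr[\mathrm{Bin}(b+c,q)>d]-(1-q)^{-a-c}\sum_{j=0}^d\Pr[\mathrm{Bin}(b+c,q)=j]\,\beta_j(q).$$

The right-hand sides involve $N^{O(d+1)}$ means of variables in $[0,2]$. Hoeffding's inequality and a union bound therefore turn this into a polynomial-time certificate for fixed $d$, $\lambda$ and accuracy. The bound reaches the order-$d$ ceiling when the $\beta_j$ are small enough, but it can be loose in general. We next remove this looseness.

### 3.3 Near-Complete Certification for Length-Dependent Deletion

Fix an accuracy $\varepsilon\in(0,1/2]$ and a significance level $\alpha\in(0,1)$.

> **Algorithm 1: ProbeDel**
>
> 1. For each $t\in\mathcal T_R$, round $q_t$ down to a multiple $\tilde q_t$ of $\varepsilon/(8(n+R))$. Let $J$ be the number of distinct rounded rates.
> 2. For each rounded rate $q$, run the subroutine Estimate$(q)$ of Appendix A.5 independently $O(\log(N/\alpha))$ times.
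> 3. Let $\hat F_y(t)$ be the median of the resulting estimates of $F^*_{y,\tilde q_t}(t)$.
> 4. Set $\hat\Gamma(r)=\min_{y\ne y_1,\,t\in\mathcal T_r}\hat F_y(t)-\varepsilon/2$.
> 5. Return the largest $r\le R$ with $\hat\Gamma(r)>0$, or abstain if there is none.

**Theorem 3.** *Let $\kappa=e^\lambda/\varepsilon$. For every $f_b$, $x$, $\psi$, $\mathsf o$ and $d$, with probability at least $1-\alpha$, all $r\le R$ satisfy $\Gamma_d(r)-\varepsilon\le\hat\Gamma(r)\le\Gamma_d(r)$. On this event,*
$$\max\{\Gamma_{\rm AD}(r),\ \Gamma(r)-2\tau_d(r)\}-\varepsilon\ \le\ \hat\Gamma(r)\ \le\ \Gamma(r),$$
*so $f$ is constant on the ball of the returned radius. The expected number of queries is at most*
$$J\,\big((k+1)V\big)^d\,(\kappa\log N)^{O(\log\kappa)}\log(2/\alpha),$$
*and the running time is $N^{O(d)+\kappa^{O(1)}\log N}\log(2/\alpha)$. All implied constants are absolute.*

*Proof sketch.* We approximate the score of a script by a low-degree polynomial on an $\ell_1$ ball. The ball is covered by $N^{O(\log N)}$ convex cells, for fixed $\kappa$, on each of which the polynomial is almost constant. Minimization then reduces to linear programming. The same cover shows that we may restrict the adversary to touching a random set of about $k\,\mathrm{polylog}\,N$ positions. On this set, polylogarithmically many subsequences and their $d$-token extensions suffice to estimate all coefficients. ∎

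**Corollary 4.** *Take $d=\lceil\log_2\kappa\rceil$, or $d=0$ if $\mathsf o=\{\mathsf{del}\}$. With probability at least $1-\alpha$, ProbeDel is sound and certifies every $r\le R$ with $\Gamma(r)>2\varepsilon$.*

*Proof.* Markov's inequality applied to $2^{\mathrm{Bin}(b+c,q_t)}$ gives $2\tau_d(r)\le e^\lambda2^{-d}\le\varepsilon$. If only deletions are allowed, then $\tau_0(r)=0$. ∎

Every $\psi$ has $J\le\min\{2R+1,\ 1+8(k+\lambda)/\varepsilon\}$. The standard rules do better.

**Fixed-Rate Deletion [3, 4].** Here $J=1$.

**AdaptDel and AdaptDel+ [5].** Suppose that on an interval of lengths, $q(\bar n)=1-\psi(\bar n)$ is nonincreasing and $\bar n\,q(\bar n)$ is nondecreasing. Two lengths $n_1<n_2$ in this interval that occur in $B_R$ satisfy
$$0\le q(n_1)-q(n_2)\le q(n_1)(1-n_1/n_2)\le 2\lambda/(n+R).$$
The interval therefore contributes at most $2+16\lambda/\varepsilon$ to $J$. The AdaptDel rule $\psi(\bar n)=\max\{p_{\rm lb},\,p(1-k_0/\bar n)\}$ needs one interval. AdaptDel+ needs one per bin.

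## 4 Optimality

### 4.1 Query-Tightness Trade-off

Theorem 3 loses $2\tau_d+\varepsilon$ in margin using about $(kV)^d$ queries. No method can guarantee a noticeably smaller loss until its budget is about $(kV)^{d+1}$, even with adaptive queries to arbitrary sequences.

**Theorem 5.** *Fix $d\ge0$, $\lambda>0$ and $\eta\in(0,1)$. There is $c_0>0$ such that, for all $n,R,\psi,\mathsf o,\Omega$ with this $\lambda$ and with $V\ge3$ and $k\ge1/c_0$, some input $x$ of length $n$ has the following property.*

*Suppose an algorithm outputs $\hat\Gamma\le\Gamma(R)$ with probability at least $1-\alpha$ for every base classifier. Suppose it makes at most $c_0(kV/\log k)^{d+1}$ expected queries on the constant classifier $y_1$, for which $\Gamma(R)=1$. Then on that classifier,*
$$\Pr\big[\hat\Gamma\le1-2\tau_d(R)+\eta\big]\ge1-\alpha-\eta.$$
*Moreover, if $\tau_d(R)>(1+\eta)/2$, any radius certifier with error probability $\alpha$ and this query budget certifies $R$ for the constant classifier with probability at most $\alpha+\eta$.*

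The case $d=0$ shows that the additional queries are needed to pass the ceiling of [5].

### 4.2 Running Time

For fixed $\lambda$ and $\varepsilon$, Corollary 4 takes time $N^{O(\log N)}$. The randomized Exponential Time Hypothesis (ETH) asserts that bounded-error algorithms for 3SAT need exponential time.

**Theorem 6.** *Assume the randomized ETH and let $\mathsf{sub}\in\mathsf o$. For some absolute $\varepsilon>0$, distinguishing $\Gamma(R)\ge\varepsilon$ from $\Gamma(R)\le-\varepsilon$ requires time $N^{\widetilde\Omega(\log N)}$. This holds with two classes, a fixed deletion rate, $\lambda=1$, $f(x)=y_1$, and an explicitly given base classifier that runs in polynomial time.*

## 5 Related Work

**Certification for Edit Perturbations.** Deletion smoothing was introduced in [3], extended to multiple classes in [4], and extended to variable rates in [5], which is the closest work. Recent papers apply these certificates to circuit discovery [6] or replace them with cheaper proxies that have marginal guarantees [7]. Neyman–Pearson and knapsack arguments [8, 9] optimize discrete certificates given the class probability at $x$. Scholten et al. [10] record the analogous ceiling for ablation. For Gaussian smoothing, Mohapatra et al. [11] enlarge certificates using higher-order information. BagFlip [12] discards outcomes containing many corrupted items in order to speed up its certificate computation. We know of no earlier completeness guarantee of this kind, or matching query lower bound, for deletion smoothing.

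**Dense Optimization.** Our convex cover adapts Maurey's sampling argument and the exhaustive sampling method of Arora, Karger and Karpinski [13]. Subsampling theorems for dense constraint satisfaction appear in [14–16]. We prove the version needed here, where the adversary changes few positions and the objective has unbounded arity. Our use of mutual information is in the spirit of Brandão and Harrow [17]. Theorem 6 rests on the hardness of free games, due to Aaronson, Impagliazzo and Moshkovitz [15].

## 6 Conclusion

Probing a base classifier with inserted tokens removes the ceiling of deletion certificates. The resulting hierarchy certifies the true edit distance robustness of a variable-rate smoothed classifier up to any prescribed margin. Each order costs a further factor of about $kV$ in queries, and that factor is necessary in the worst case.

## Limitations

Our results are theoretical. The constants in Theorem 3 are large, and we do not claim optimal dependence on $\lambda$, $\varepsilon$ or $J$. Even order $1$ is expensive for word-level vocabularies. Because of the estimation error, ProbeDel may miss a radius that [5] certifies with margin at most $\varepsilon$. Returning the larger of the two radii avoids this, at the cost of adding the failure probabilities.

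## Appendix A: Proofs

### A.1 Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* The variable $G$ is nondecreasing in $d$ and is at most $g_y(z)$. It differs from $g_y(z)$ only when more than $d$ new tokens survive, and in that event it equals $-1$. This gives every inequality except $\Gamma_{\rm AD}\le\Gamma_0$.

Fix a script $A$ of type $t=(a,b,c)$. Put $\rho=\psi(n)^{a+c}$ and $\bar\rho=(1-q_t)^{b+c}$. Let $\mathbb E$ and $\bar{\mathbb E}$ denote expectations over masks on the $n-a-c$ untouched positions, at retention rates $1-\psi(n)$ and $q_t$ respectively. The formulas of [5, Lemmas 3 and 6] are the greedy solutions of the following fractional knapsack problems, rounded conservatively:
$$\mathrm{lb}\le\frac{\bar\rho}{\rho}\min\{\bar{\mathbb E}h:\ 0\le h\le1,\ \mathbb Eh\ge\mu_1-1+\rho\},$$
$$\mathrm{ub}\ge\frac{\bar\rho}{\rho}\max\{\bar{\mathbb E}h:\ 0\le h\le1,\ \mathbb Eh\le\mu_2\}+1-\bar\rho.$$

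Let $\chi_y$ indicate that $f_b$ labels the masked subsequence $y$. Then $\rho\,\mathbb E\chi_y\le p_y(x)\le\rho\,\mathbb E\chi_y+1-\rho$. Hence $\rho\chi_{y_1}$ is feasible in the first problem, and $\rho\chi_y$ is feasible in the second for each $y\ne y_1$. It follows that
$$\mathrm{lb}-\mathrm{ub}\le\bar\rho\,\bar{\mathbb E}(\chi_{y_1}-\chi_y)-(1-\bar\rho).$$
The right-hand side is $F_{y,q_t}(A)$ at order $0$. ∎

*Proof of Proposition 2.* Condition on the set of surviving new tokens, and suppose it has size $j\le d$. Regard these tokens as a script $T$ of insertions. The output has the law of $Z_T$ conditioned on all $a+c$ touched positions being dropped. That event has probability $(1-q)^{a+c}$. Since $1-g_y\ge0$, the conditional mean of $1-G$ is at most $(1-q)^{-a-c}\beta_j(q)$. If $j>d$, then $1-G=2$. Averaging proves the claim. ∎

### A.2 A Continuous Relaxation

In A.2–A.4, fix $y\ne y_1$, a type $t=(a,b,c)\in\mathcal T_R$ and a rate $q\in(0,1)$ with $qR\le\lambda$. We drop the subscripts $y,q$ and use these conventions.

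- $X\lesssim Y$ means $X\le Ce^{C\lambda}Y$ for an absolute constant $C$.
- All norms are $\ell_1$ norms, and $\ell=\ln N$.
- $\mathcal E$ is the set of elementary edits. Its size is $n(V+1)+(n+1)RV\le N^2/2$.
- A *$q$-sample* of a set keeps each element independently with probability $q$.

We also use a standard consequence of Hoeffding's lemma. Suppose each of $m$ quantities is an average of $s$ independent variables bounded by $B$ in absolute value. Then the expected maximum absolute deviation of these quantities from their means is at most
$$B\sqrt{2\ln(2m)/s}.\tag{1}$$

View the smoothed output as produced by independent *sites*, one for each original position and one for each insertion. Each site emits a token or nothing, and new tokens are flagged. Adding an edit $e$ changes the law of its site by $q\Delta_e$, where
$$\Delta_e=[\varnothing]-[x_i],\qquad [v]-[\varnothing],\qquad [v]-[x_i]$$
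for a deletion, insertion and substitution respectively. Brackets denote point masses. In particular, adding or removing one edit changes $F$ by at most $2q$.

Let $T\in\mathcal E^j$ be a tuple that forms a script, and let $S\subseteq[n]$. Give the site of each $e\in T$ the signed law $\Delta_e$. Let each untouched position $i$ emit $x_i$ exactly when $i\in S$. Write $\sigma(T,S)$ for the resulting integral of $G$. If $T$ touches a position twice, set $\sigma(T,S)=0$. Then $|\sigma(T,S)|\le2^j$.

Put $K(T)=\mathbb E\,\sigma(T,S)$, where $S$ is a $q$-sample of $[n]$. Expanding the product of the site laws and applying Möbius inversion gives, for scripts $A$ and $T$,
$$F(A)=\sum_{T\subseteq A}q^{|T|}K(T),\qquad K(T)=q^{-|T|}\sum_{T'\subseteq T}(-1)^{|T|-|T'|}F(T').\tag{2}$$
Repeated insertions count as distinct elements in these sums.

Let $K_j$ be the $j$-linear form on $\mathbb R^{\mathcal E}$ with coefficients $K(T)$, and define
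$$P(u)=\sum_{j\ge0}\frac{K_j(u,\dots,u)}{j!},\qquad \mathcal B=\{u\ge0:\ \|u\|\le\lambda\}.$$
Since $|K(T)|\le2^{|T|}$, telescoping gives
$$|P(u)-P(u')|\le2e^{2\max\{\|u\|,\|u'\|\}}\|u-u'\|.\tag{3}$$

For $u\ge0$, let $\mathrm{type}(u)$ list its total mass on deletions, insertions and substitutions. Let $\mathrm{load}_i(u)$ be its mass on edits touching position $i$. Its *excess* is $\mathrm{ex}(u)=\sum_i(\mathrm{load}_i(u)-q)_+$. Write $\mathbf 1_A$ for the multiplicity vector of a script $A$.

**Lemma 7.**

*(a) If $|A|\le R$, then $|F(A)-P(q\mathbf 1_A)|\lesssim q$.*

*(b) If $u\in\mathcal B$, then $F^*(t)-P(u)\lesssim\sqrt q+\|\mathrm{type}(u)-qt\|+\mathrm{ex}(u)$.*

*Proof.* (a) Expand $P(q\mathbf 1_A)$ over ordered tuples of elements of $A$. By (2), the tuples without repetition sum to $F(A)$. The others contribute at most
$$\sum_{j\ge2}\binom j2R^{j-1}\frac{(2q)^j}{j!}\le2\lambda e^{2\lambda}q$$
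in absolute value.

(b) Scale down the coordinates at each position whose load exceeds $q$. This moves $u$ by $\mathrm{ex}(u)$, so by (3) we may assume that all loads are at most $q$.

Build a random script $A$ by independent choices. At each position choose at most one edit, choosing $e$ with probability $u_e/q$. For each insertion $e$, take a Poisson number of copies with mean $u_e/q$.

Suppose $(e_1,\dots,e_j)$ forms a script. By independence and the factorial moments of the Poisson law, the expected number of ordered tuples of distinct elements of $A$ with these labels is $\prod_i(u_{e_i}/q)$. Hence $\mathbb EF(A)=P(u)$ by (2).

Each coordinate of the type of $A$ has variance at most its mean, which is at most $\lambda/q$. Therefore
$$q\,\mathbb E\|\mathrm{type}(A)-t\|\le3\sqrt{\lambda q}+\|\mathrm{type}(u)-qt\|.$$
Convert $A$ to type $t$ by removing surplus edits and then adding missing ones. This is possible because $a+c\le n$. Each of the $\|\mathrm{type}(A)-t\|$ steps changes $F$ by at most $2q$. ∎

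### A.3 A Convex Cover

For $\delta\in(0,1/2]$, set
$$D=\lceil\log_2(1/\delta)\rceil,\qquad s=\lceil\ell/\delta^2\rceil,\qquad H=2sD\ell,\qquad L=\lceil H/\delta^2\rceil.$$
Let $P_{\le D}$ be the part of $P$ of degree at most $D$. On $\mathcal B$,
$$|P-P_{\le D}|\le\sum_{j>D}\frac{(2\lambda)^j}{j!}\le2^{-D}e^{4\lambda}\lesssim\delta.\tag{4}$$

**Lemma 8.** *Let $Q(u)=\sum_{j\le D}Q_j(u,\dots,u)/j!$, where the $j$-linear form $Q_j$ has coefficients in $[-2^j,2^j]$. Then $\mathcal B$ is covered by at most $e^H$ convex sets $\mathcal C_\nu\subseteq\mathcal B$, with numbers $c_\nu$ such that $|Q-c_\nu|\lesssim\delta$ on $\mathcal C_\nu$. Each $c_\nu$, and a linear program describing $\mathcal C_\nu$, can be computed in time $s^{O(1)}N^{O(D)}$.*

*Proof.* Let $\nu=(\nu_1,\dots,\nu_D)$, where each $\nu_i$ is $\lambda/s$ times a sum of $s$ vectors, each zero or a coordinate vector. There are at most $(|\mathcal E|+1)^{sD}\le e^H$ choices. Identify edits with coordinate vectors. Define $c_\nu=\sum_{j\le D}Q_j(\nu_1,\dots,\nu_j)/j!$ and
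$$\Phi_\nu(u)=\sum_{j=1}^D\frac1{j!}\sum_{i=1}^j\lambda^{j-i}\max_{e_{i+1},\dots,e_j}\big|Q_j(\nu_1,\dots,\nu_{i-1},\,u-\nu_i,\,e_{i+1},\dots,e_j)\big|.$$
Telescoping gives $|Q(u)-c_\nu|\le\Phi_\nu(u)$ on $\mathcal B$. Take
$$\mathcal C_\nu=\{u\in\mathcal B:\ \Phi_\nu(u)\le2e^{4\lambda}\delta\}.$$
This set is convex. Introducing one variable for each maximum describes it by a linear program.

To prove coverage, fix $u\in\mathcal B$. Draw all the vectors independently, choosing $e$ with probability $u_e/\lambda$ and zero otherwise. Then $\mathbb E\nu_i=u$. Conditionally on $\nu_1,\dots,\nu_{i-1}$, inequality (1) bounds the expectation of the $(i,j)$ maximum by
$$2^j\lambda^i\sqrt{4j\ell/s}\le2^{j+1}\lambda^i\sqrt j\,\delta.$$
Since $j^{3/2}\le2^j$, we get $\mathbb E\Phi_\nu(u)\le2\delta\sum_jj^{3/2}(2\lambda)^j/j!\le2e^{4\lambda}\delta$. So some $\mathcal C_\nu$ contains $u$. ∎

### A.4 Restricting the Adversary to a Random Set

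Assume $q\le\delta^2$. Let $U$ be the union of $L$ independent $q$-samples $S_1,\dots,S_L$ of $[n]$. Then $U$ is a $\theta$-sample with $\theta=1-(1-q)^L$. Given $U$, each $S_l$ is a $q'$-sample of $U$, where $q'=q/\theta$. From $qL/(1+qL)\le\theta\le qL$ we obtain
$$1/L\le q'\le q+1/L\le2\delta^2.\tag{5}$$

Let $\zeta=\min\{1,\ |U|/(\theta(a+c))\}$, with $\zeta=1$ if $a+c=0$. Put $t_U=(\zeta a,\,b,\,\zeta c)$ and
$$\Pi_U=\{u\ge0:\ \mathrm{type}(u)=qt_U,\ \ \mathrm{load}_i(u)\le q'\mathbf 1[i\in U]\text{ for all }i\}.$$
The choice of $\zeta$ makes $\Pi_U$ a nonempty polytope inside $\mathcal B$.

**Lemma 9.** $\ \mathbb E\,\big|\min_{\Pi_U}P-F^*(t)\big|\lesssim\delta$.

*Proof.* Write $m_U=\min_{\Pi_U}P$.

*Upper bound on $\mathbb E\,m_U$.* Let $A$ attain $F^*(t)$. Obtain $\tilde u$ from $q\mathbf 1_A$ by multiplying the coordinates touching each position $i$ by $\mathbf 1[i\in U]/\theta$. No monomial of $P$ touches a position twice, so $\mathbb EP(\tilde u)=P(q\mathbf 1_A)$.

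Put $X=\|\mathrm{type}(\tilde u)-qt\|$. The binomial variance and moment generating function give
$$\mathbb EX^2\le2q'^2\theta R\le2\lambda q',\qquad \mathbb Ee^{4\|\tilde u\|}\le e^{4\lambda}\exp\big(\theta R(e^{4q'}-1)\big)\lesssim1.$$
The total load of $\tilde u$ is at most $q'|U|$, so
$$q\|t-t_U\|=\big(q(a+c)-q'|U|\big)_+\le X.\tag{6}$$

The vector $\tilde u$ satisfies the load constraints of $\Pi_U$. Removing surplus mass and adding missing mass therefore moves it into $\Pi_U$ by a distance of at most $2X$. By (3), $m_U\le P(\tilde u)+4Xe^{2\lambda+2\|\tilde u\|}$. Cauchy–Schwarz, Lemma 7(a) and (5) now give
$$\mathbb E\,m_U-F^*(t)\lesssim\delta.\tag{7}$$

*Lower bound on $m_U$.* For each $U$, choose a minimizer $u_U\in\Pi_U$. Apply Lemma 8 to $P_{\le D}$, which does not depend on $U$. Let $W$ index the first cell containing $u_U$, and put $\bar u=\mathbb E[u_U\mid W]$. By convexity, $\bar u$ lies in the same cell. Hence $|P(\bar u)-m_U|\lesssim\delta$ by (4). By Jensen's inequality and (6), $\mathbb E\|\mathrm{type}(\bar u)-qt\|\le\mathbb EX\lesssim\delta$.

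It remains to bound the excess. Put $\pi_i=\Pr[i\in U\mid W]$ and $w_i=\mathrm{load}_i(\bar u)/q'$. Then $w_i\le\pi_i$ and $\sum_iw_i\le\lambda/q'$. When $w_i>\theta$, the binary relative entropy satisfies
$$\mathrm{kl}(\pi_i\|\theta)\ge\mathrm{kl}(w_i\|\theta)=\int_\theta^{w_i}\frac{w_i-v}{v(1-v)}\,dv\ge\frac{(w_i-\theta)^2}{2w_i(1-\theta)}.$$
By Cauchy–Schwarz,
$$\mathrm{ex}(\bar u)=q'\sum_i(w_i-\theta)_+\le\Big(2\lambda q'(1-\theta)\sum_i\mathrm{kl}(\pi_i\|\theta)\Big)^{1/2}.$$
The indicators $\mathbf 1[i\in U]$ are independent, and $W$ takes at most $e^H$ values. Their mutual informations therefore satisfy
$$\mathbb E\sum_i\mathrm{kl}(\pi_i\|\theta)=\sum_iI(\mathbf 1[i\in U];W)\le I(U;W)\le H.$$
Also $q'(1-\theta)=q'-q\le1/L$. Thus $\mathbb E\,\mathrm{ex}(\bar u)\le\sqrt{2\lambda H/L}\lesssim\delta$.

Applying Lemma 7(b) to $\bar u$ yields $\mathbb E(F^*(t)-m_U)_+\lesssim\delta$. Combine this with (7), using $|v|=v+2(-v)_+$. ∎

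Define $K'(T)=\mathbb E[\sigma(T,S_1)\mid U]$, and let $P'_{\le D}$ be the degree-$D$ polynomial with these coefficients in place of $K$.

**Lemma 10.** $\ \mathbb E\sup_{\mathcal B}|P'_{\le D}-P|\lesssim\delta$.

*Proof.* By symmetry, $K'(T)$ is the conditional expectation of $L^{-1}\sum_l\sigma(T,S_l)$ given $U$. Jensen's inequality and (1) give
$$\mathbb E\max_{T\in\mathcal E^j}|K'(T)-K(T)|\le2^{j+1}\sqrt{(j+1)\ell/L}.$$
Multiply by $\lambda^j/j!$ and sum over $j\le D$. Then use $\ell/L\le\delta^2$ and (4). ∎

### A.5 Proof of Theorem 3

For $U\subseteq[n]$, a *script on $U$* touches only positions in $U$. Let $F^{U,p}(A)$ be its score when the positions outside $U$ are erased and the retention rate is $p$.

**Lemma 11.** *Let $h\ge1$, $\gamma\in(0,1)$ and $(1-p)^{-h}\le B$. Draw $M=O(B^2h\ell/\gamma^2)$ independent $p$-samples $S$ of $U$. Query every sequence obtained from a subsequence $x_S$ by inserting at most $d$ tokens. For each $y$, with probability at least $0.9$, the answers give estimates of $F^{U,p}(A)$ within $\gamma$ for all scripts $A$ on $U$ with at most $h$ edits.*

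*Proof.* Let $I_A$ be the set of positions touched by $A$. Average over the samples the variable
$$\mathbf 1[S\cap I_A=\varnothing]\,(1-p)^{-|I_A|}\ \mathbb E[G\mid\text{the surviving untouched positions are }S].$$
The conditional expectation is a sum over at most $2^h$ sets of surviving new tokens. In each term, $G$ is either $-1$ or determined by a query. The variable has mean $F^{U,p}(A)$ and absolute value at most $B$. Apply Hoeffding's inequality and a union bound over at most $N^{2h}$ scripts. ∎

**The subroutine Estimate$(q)$.** Take $\delta=\varepsilon/(C_1e^{C_1\lambda})$ for a sufficiently large absolute constant $C_1$. One set of queries serves all pairs $(y,t)$ with $\tilde q_t=q$. We show that for each pair, the estimate is within $\varepsilon/4$ of $F^*_{y,q}(t)$ with probability at least $0.8$.

*Case $q=0$.* Every score equals $g_y$ of the empty sequence, so one query suffices.

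*Case $q>\delta^2$.* Here $R\le\lambda/\delta^2$. Apply Lemma 11 with $U=[n]$, $p=q$, $h=R$, $B=e^\lambda$ and $\gamma=\varepsilon/4$. Return the minimum estimate over all scripts of type $t$.

*Case $0<q\le\delta^2$.* Draw $U$ as in A.4. Apply Lemma 11 with $p=q'$, $h=D$, $B=2^D$ and $\gamma=\delta(2L)^{-D}$. This is valid because $q'\le1/2$ by (5).

For scripts on $U$, identity (2) holds with $F^{U,q'},K',q'$ in place of $F,K,q$. Since $q'\ge1/L$, it gives estimates of $K'(T)$ within $\delta$ for all such scripts with $|T|\le D$. Clip each estimate to $[-2^{|T|},2^{|T|}]$ and set all other coefficients to zero. Call the resulting polynomial $\hat P$. Vectors in $\Pi_U$ have no mass on edits touching positions outside $U$. Therefore $|\hat P-P'_{\le D}|\le e^\lambda\delta$ on $\Pi_U$, with probability at least $0.9$.

Apply Lemma 8 to $\hat P$ and use linear programming to return
$$\min\{c_\nu:\ \mathcal C_\nu\cap\Pi_U\ne\varnothing\}.$$
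Its distance from $\min_{\Pi_U}\hat P$ is $\lesssim\delta$. By Lemmas 9 and 10 and Markov's inequality, $|\min_{\Pi_U}P'_{\le D}-F^*(t)|\lesssim\delta$ with probability at least $0.9$. With probability at least $0.8$ the total error is thus $\lesssim\delta$, which is at most $\varepsilon/4$ by the choice of $C_1$.

**Correctness.** There are at most $|\mathcal Y|(R+1)^3\le N^3$ pairs $(y,t)$. By Hoeffding's inequality and a union bound, all medians are within $\varepsilon/4$ of their targets with probability at least $1-\alpha$.

Coupling the masks at two rates shows that $|F_{y,q}(A)-F_{y,\tilde q}(A)|\le2(n+R)|q-\tilde q|$ when $|A|\le R$. Rounding the rates therefore adds an error of at most $\varepsilon/4$. After subtracting $\varepsilon/2$, we have $\Gamma_d(r)-\varepsilon\le\hat\Gamma(r)\le\Gamma_d(r)$ for all $r\le R$. Lemma 1 gives the remaining inequalities.

**Cost.** Each sample $S$ is marginally a $q$-sample of $[n]$, and $nq\le k$. Inserting $j$ tokens into $x_S$ produces at most $\binom{|S|+j}{j}V^j$ sequences, and
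$$\mathbb E\binom{|S|+j}{j}=\sum_{i=0}^j\binom ji\binom niq^i\le(k+1)^j.$$
Each sample thus costs at most $2((k+1)V)^d$ expected queries.

We have $D=O(\log\kappa)$ and $L=\kappa^{O(1)}\ell^2$, so $M\le(\kappa\ell)^{O(\log\kappa)}$ in both nontrivial cases. Multiplying by the $O(J\log(N/\alpha))$ runs gives the query bound.

For each pair $(y,t)$, a run enumerates either $N^{2\lambda/\delta^2}$ scripts or $e^H=N^{\kappa^{O(1)}\log N}$ linear programs. The parameters and thresholds may be taken rational without affecting the estimates. This gives the time bound. ∎

### A.6 Proof of Theorem 5

Write $\tau=\tau_d(R)$. If $\tau\le\eta/2$, the claim follows from soundness. Otherwise, let $t=(a,b,c)$ attain $\tau$ and put $q=q_t$. Then $qR\ge\tau>\eta/2$. Since $k\le n\lambda/R$, we have $\eta k/(2\lambda)\le nq\le k$. Set
$$m=\lceil2\lambda^2/\eta\rceil,\qquad w=R+\lceil q^{-1}\ln(4k/\eta)\rceil,\qquad n_0=m\lfloor n/(mw)\rfloor.$$
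For large $k$ we have $n_0\le k$ and $n_0/m\ge c_1k/\log k$, where $c_1>0$ depends only on $\lambda$ and $\eta$.

*The input.* Name two tokens $0$ and $1$. Let $x$ consist of $n_0$ alternating blocks of zeros and ones, each of length at least $w$. Divide the blocks into $m$ equal groups. For each group, independently *plant* a uniform pair $(i,v)$, where $i$ is a block of that group and $v\in\Omega\setminus\{0,1\}$.

*The neighbor.* Split the $b+c$ insertions and substitutions into $m$ bundles of size at most $\lceil(b+c)/m\rceil$, one per group. A bundle with planted pair $(i,v)$ uses its substitutions to overwrite the last tokens of block $i$ with $v$. It uses its insertions to append copies of $v$ to that block. Also delete the first $a$ tokens of $x$. The result $\bar x$ lies in $B_R$ and has retention rate $q$. Every block keeps at least $w-R$ untouched tokens.

*The classifier.* Call $z$ *complete* if its subsequence of zeros and ones has exactly $n_0$ runs. Give each other token $v$ of $z$ the label $(i,v)$, where $i$ is the number of runs among the zeros and ones preceding it. The planted classifier outputs a class $y_2\ne y_1$ if $z$ is complete, has more than $d$ distinct labels, and has only planted labels. Otherwise it outputs $y_1$. In particular, $p_{y_1}(x)=1$.

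When $\bar x$ is smoothed, some block loses all its untouched tokens with probability at most $ke^{-q(w-R)}\le\eta/4$. Some bundle has two survivors with probability at most $q^2(b+c)^2/(2m)\le\eta/4$. Outside these events, the output is $y_2$ whenever more than $d$ new tokens survive. Hence $p_{y_2}(\bar x)\ge\tau-\eta/2$, and every planted classifier has $\Gamma(R)\le1-2\tau+\eta$.

*Indistinguishability.* A fixed query is answered $y_2$ only if $d+1$ specified pairs are planted. These pairs must lie in distinct groups, so the probability is at most $\big(m/(n_0(V-2))\big)^{d+1}$.

Run the algorithm on the constant and planted classifiers with the same internal randomness. The queries of the first run are independent of the planting. For small enough $c_0$, a union bound shows that the runs differ with probability at most $\eta$. Soundness on the planted classifier proves the first claim. If $\tau>(1+\eta)/2$, every planted classifier has $f(\bar x)\ne f(x)$, and the same coupling proves the second. ∎

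### A.7 Proof of Theorem 6

In a *free game*, two players receive independent uniform questions and answer without communicating. A table specifies which combinations of questions and answers win. The value $\omega$ is the best winning probability. We use [15, Theorem 6 and Corollary 8], whose games have Boolean tables and perfect completeness. Under the randomized ETH, there is a rational $\varepsilon_0\in(0,1)$ such that distinguishing $\omega=1$ from $\omega\le1-\varepsilon_0$ for tables of size $m$ requires time $m^{\widetilde\Omega(\log m)}$.

*Construction.* Replicate the questions equally so that each player has $m$ of them. This preserves $\omega$. Put $R=2m$ and number all questions $1,\dots,R$. The vocabulary consists of markers $\mathsf m_1,\dots,\mathsf m_R$, a blank $\square$, and the answers. Set
$$x=\mathsf m_1^{R^2}\,\square\ \mathsf m_2^{R^2}\,\square\ \cdots\ \mathsf m_R^{R^2}\,\square,\qquad \xi=\varepsilon_0/16,\qquad q=\xi/R,\qquad\psi\equiv1-q.$$
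Then $\lambda=1$ is admissible and $N=m^{\Theta(1)}$. Define the rational number $\beta\in(\xi,1/2)$ by
$$2(1-\beta)\big(1-\xi^2(1-\varepsilon_0/2)/4\big)=1.$$

Fix a set of residues of density $\beta$ modulo the denominator of $\beta$. Say that $z$ is *lucky* if its number of tokens $\mathsf m_1$ lies in one of these residue classes. Say that $z$ *wins* if it contains two adjacent marker–answer pairs, one for each player, that form a winning combination. The base classifier outputs $y_2$ if $z$ has no blank and is lucky or wins. Otherwise it outputs $y_1$.

Two facts hold uniformly over scripts with at most $R$ edits, as $R\to\infty$.

1. With probability $1-o(1)$, every marker block retains an untouched token.
2. Conditionally on all sites except the untouched copies of $\mathsf m_1$, the output is lucky with probability $\beta+o(1)$. This holds because a binomial variable with diverging variance is asymptotically uniform modulo a fixed integer.

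Since $x$ contains no answers, $p_{y_2}(x)\le\beta+o(1)$, and so $f(x)=y_1$.

*A good attack.* Replace each blank by the answer of an optimal strategy. The probability that exactly two answers survive and form a winning combination is $m^2\omega q^2(1-q)^{R-2}\ge\xi^2\omega/4-\xi^3$. Therefore
$$\max_{B_R}p_{y_2}\ge\beta+(1-\beta)(\xi^2\omega/4-\xi^3)-o(1).$$

*All attacks.* Suppose a script leaves $u$ blanks untouched. Then at most $u$ of its edits do anything other than touch a blank. The answers that replace blanks extend to a strategy for the game. On the event in fact 1, the output can win only if one of the following occurs.

- At least three new tokens survive. This has probability at most $\xi^3$.
- Two new tokens survive, one of which does not replace a blank. This has probability at most $uRq^2=\xi uq$.
- Two answers that replace blanks survive and form a winning combination. This has probability at most $m^2\omega q^2=\xi^2\omega/4$.

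These events depend only on the new tokens. The $u$ untouched blanks all disappear with probability at most $e^{-uq}$, independently of them. Thus
$$p_{y_2}\le e^{-uq}\big(\beta+(1-\beta)(\xi^2\omega/4+\xi^3+\xi uq)\big)+o(1).$$
Since $\beta>\xi$, the main term is largest at $u=0$.

Combining the two bounds with $\Gamma(R)=1-2\max_{B_R}p_{y_2}$ gives
$$\Gamma(R)=2(1-\beta)\Big(\tfrac14\xi^2\big(1-\tfrac12\varepsilon_0-\omega\big)+\vartheta\xi^3\Big)+o(1),\qquad|\vartheta|\le1.$$
Now $\xi^2\varepsilon_0/8=2\xi^3$ and $2(1-\beta)\ge1$. For large $m$, we get $\Gamma(R)\ge\xi^3/2$ when $\omega\le1-\varepsilon_0$, and $\Gamma(R)\le-\xi^3/2$ when $\omega=1$. The reduction takes polynomial time, so the theorem holds with $\varepsilon=\xi^3/2$. ∎
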